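# Determining the size of exact formulations for the bi-objective assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *bi-objective assignment problem* (BOAP) asks for an assignment of $n$ workers to $n$ jobs with a small total cost $P$ and a small max-min distance $Q$, the gap between the largest and the smallest cost used. Nguyen, Baiou and Nguyen [1] compute its generalized Nash Fairness ($\rho$-$NF$) solutions through weighted sums of $P$ and $Q$. They bound the number of solutions by $O(n^4)$ and state that a linear program with $O(n^2)$ inequalities solves each weighted sum.

We show that this program is not exact, and we determine the cost of repairing it. Call a formulation exact if it minimizes $Q$ plus any linear function of the assignment. In the worst case, the smallest exact linear program has $\Theta(n^6)$ inequalities, whatever additional variables it uses. The lower bound holds even if the program only has to solve one fixed weighted sum on the BOAP instances that share a given function $Q$. With at most $K\le n^2$ distinct costs and at most $q\le 2\log_2K$ binary variables, the worst-case size is $\Theta(K^2n^2/2^q)$. In contrast, $O(n^5)$ inequalities suffice for the analogous problem on paths in a simple acyclic digraph. Finally, for every $\rho>0$, we give instances with $\Omega(n^4)$ $\rho$-$NF$ solutions.

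*Keywords:* Bi-objective assignment, Balanced optimization, Generalized Nash Fairness solution, Extended formulation, Sunflower

## 1. Introduction

BOAP combines the classic assignment problem with the balanced assignment problem of Martello et al. [3]. An instance is a positive $n\times n$ cost matrix $M=(m_e)$. The two objectives of an assignment $x$, both to be minimized, are
$$P_M(x)=\sum_{e\in x}m_e,\qquad Q_M(x)=\max_{e\in x}m_e-\min_{e\in x}m_e .$$
When both are always positive, a feasible pair $(P^*,Q^*)$ is a *$\rho$-$NF$ solution* if
$$\rho\frac{P}{P^*}+\frac{Q}{Q^*}\ge\rho+1\quad\text{for every feasible pair }(P,Q). \tag{1}$$

Extending [2], Nguyen, Baiou and Nguyen [1] give a Newton-like algorithm for the $\rho$-$NF$ solution set and ask about its complexity on specific problems. BOAP is the problem for which they give a polynomial bound. Their analysis has two ingredients. First, there are at most $\binom{n^2}{2}$ Pareto-optimal solutions. Second, $\rho P+\alpha Q$ is minimized by a linear program (LP) with $O(n^2)$ inequalities [1, Lemma 15].

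We determine how far each ingredient can go. The second one fails already for $n=2$. The evident repair takes one copy of the assignment polytope for each pair of cost thresholds and has $O(n^6)$ inequalities. Our main result, Theorem 3, is that this repair is optimal in the worst case among formulations that are exact in the sense of Definition 2. We also obtain the trade-off with binary variables. In particular, an exact formulation with $O(n^2)$ inequalities needs $4\log_2n-O(1)$ binary variables in the worst case, and $4\log_2 n$ suffice. The first ingredient is tight up to a constant factor (Theorem 4).

These bounds use no complexity assumption. They concern the size of formulations and solution sets, and we claim no $n^6$ lower bound on running time.

To our knowledge, no lower bound above order $n^2$, the extension complexity of the assignment polytope [6], was known for BOAP. Conforti, Di Summa and Faenza [7] proved that Balas' formulation [4] for the union of two polytopes uses an optimal order of additional variables. Here we count inequalities, for a specific union of up to $n^4$ polytopes. Strong lower bounds are known for other tractable problems, including an exponential one for non-bipartite matchings [8] and a recent near-cubic one for spanning trees [9]. Lower bounds for assignments are often inherited from paths. That route cannot give our result, since the path problem has formulations of size $O(n^5)$ (Appendix A).

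Several of our tools come from earlier work. We use the rectangle covering bound of Yannakakis [10]. Random colorings and sunflowers were applied to matchings by Razborov [11] and by Cavalar et al. [12]. The quadratic term in (3) is modeled on the inequalities of [13], and hiding a few special edges among many exchangeable ones is in the spirit of [8]. Saha et al. [15] let the insertion time of an edge encode two vertex indices, as our cost thresholds do.

We write $[r]=\{0,\dots,r-1\}$. An assignment is identified with its permutation matrix and with a perfect matching between rows and columns, and $\langle C,x\rangle=\sum_eC_ex_e$. All implied constants are absolute, and we make no attempt to optimize them.

Section 2 defines and constructs exact formulations. Section 3 proves a covering bound for an auxiliary matching problem, and Section 4 embeds this problem in BOAP. Section 5 gives the example with many $\rho$-$NF$ solutions, and Section 6 concludes.

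## 2. Definition and existence of exact formulations for BOAP

### 2.1. Definition of exact formulations

The LP in [1] minimizes $\rho\langle M,x\rangle+\alpha(u-l)$ over doubly stochastic matrices $x$, subject to $l\le\sum_jm_{ij}x_{ij}\le u$ for every row $i$. Take $n=2$ and let both rows of $M$ be $(1,3)$. Both assignments have $(P,Q)=(4,2)$. However, the point with all $x_{ij}=1/2$ and $u=l=2$ is feasible and has value $4\rho$. Hence, for every $\alpha>0$, no optimal solution is integral.

The conclusion of [1, Theorem 10], that the $\rho$-$NF$ solution set can be found in polynomial time, remains true. One can list the Pareto set by solving an assignment problem for each pair of thresholds, and then test (1). Our question is whether some other small formulation can replace the one above.

**Definition 1.** *A formulation for $M$ is a system of linear equations and inequalities in $x\in\mathbb R^{n\times n}$, $Q\in\mathbb R$ and any number of additional variables. Some variables may be restricted to $\{0,1\}$. For every assignment $x$, the pair $(x,Q_M(x))$ must extend to a feasible point. The size of the formulation is its number of inequalities.*

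**Definition 2.** *A formulation for $M$ is exact for a real matrix $C$ if the minimum of $\langle C,x\rangle+Q$ over its feasible points equals the minimum of $\langle C,x\rangle+Q_M(x)$ over all assignments. It is exact if this holds for every $C$. For $\gamma>0$, it is $\gamma$-exact if this holds for $C=M'/\gamma$ whenever $M'$ is a cost matrix with $Q_{M'}=Q_M$.*

Every extended formulation of the convex hull of the pairs $(x,Q_M(x))$ is exact. Being $\gamma$-exact is a weaker demand. It involves only the objective $\rho P+\alpha Q$ of [1], at the single ratio $\alpha/\rho=\gamma$, with $P$ and $Q$ taken from the same matrix.

In both notions, the constraints may depend on $M$ in any way, but they must serve a family of objectives. Some such requirement is necessary, because for a single objective one inequality could state the optimal value.

### 2.2. Existence of exact formulations

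The following construction combines Balas' formulation [4] with a logarithmic encoding as in [5].

**Theorem 1.** *Let $M$ have at most $K\le n^2$ distinct entries, and let $q\ge0$ be an integer with $2^q\le K^2$. Then $M$ has an exact formulation with at most $q$ binary variables and size $O(K^2n^2/2^q)$.*

*Proof.* Let $r=\lfloor q/2\rfloor$ and $L=\lceil K/2^r\rceil$. List the values of $M$, with repetitions if needed, as $v_{a,i}$ for $a\in\{0,1\}^r$ and $i\in[L]$. Use binary vectors $y,y'\in\{0,1\}^r$, nonnegative scalars $\eta_{a,i},\eta'_{a,j},\tau_{ij}$ and nonnegative matrices $x^{ij}$, where $i,j\in[L]$. Require all row and column sums of $x^{ij}$ to equal $\tau_{ij}$, and impose
$$\sum_{i,j}\tau_{ij}=1,\qquad \sum_a\eta_{a,i}=\sum_j\tau_{ij},\qquad \sum_a\eta'_{a,j}=\sum_i\tau_{ij},$$
$$y=\sum_{a,i}\eta_{a,i}\,a,\qquad y'=\sum_{a,j}\eta'_{a,j}\,a,$$
$$x^{ij}_e\le\sum_{a:\,v_{a,i}\le m_e}\eta_{a,i},\qquad x^{ij}_e\le\sum_{a:\,v_{a,j}\ge m_e}\eta'_{a,j}, \tag{2}$$
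$$x=\sum_{i,j}x^{ij},\qquad Q=\sum_{a,j}v_{a,j}\eta'_{a,j}-\sum_{a,i}v_{a,i}\eta_{a,i}.$$
An assignment extends to a feasible point by concentrating $\eta$ on its smallest cost and $\eta'$ on its largest cost.

Conversely, consider a feasible point. Since $y$ is a vertex of the cube, the probability vector $\eta$ vanishes unless $a=y$. Likewise, $\eta'$ vanishes unless $a=y'$. Thus $Q=\sum\tau_{ij}(v_{y',j}-v_{y,i})$. By (2), $x^{ij}$ is supported on entries with costs in $[v_{y,i},v_{y',j}]$. When $\tau_{ij}>0$, Birkhoff's theorem writes $x^{ij}/\tau_{ij}$ as a convex combination of assignments with that support. Hence $\langle C,x\rangle+Q$ is at least a convex combination of the objective values of assignments, which proves exactness.

The size is $3L^2n^2+L^2+2^{r+1}L$. Since $2^r\le K$, we have $L^2\le8K^2/2^q$ and $2^{r+1}L\le4K\le4n^2$. □

## 3. A covering bound for matchings with terminals

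### 3.1. Statement and general idea

Fix integers $1\le D\le N$. Take a set $U$ of $76N$ rows and a set $V$ of $76N$ columns. Add *terminal* rows $p_{i,h}$ and terminal columns $p'_{i,h}$ for $1\le i\le4$ and $h\in[D]$. A *configuration* is a pair $(z,x)$, where $z\in[D]^4$ and $x$ is a perfect matching between
$$U\cup\{p_{i,z_i}:1\le i\le4\}\quad\text{and}\quad V\cup\{p'_{i,z_i}:1\le i\le4\}.$$

A *coloring* $\chi$ gives every row and column a color in $\mathbb Z_6$, subject to $\sum_{u\in U}\chi(u)=\sum_{v\in V}\chi(v)$. Let $d(u,v)\in[6]$ be the residue of $\chi(v)-\chi(u)$, and let $\delta_i(h)=d(p_{i,h},p'_{i,h})$. Define
$$S_\chi(z,x)=\sum_{(u,v)\in x}d(u,v)-\sum_i\delta_i(z_i)+2\sum_{i<j}\delta_i(z_i)\delta_j(z_j). \tag{3}$$

This integer is nonnegative. If at least two of the $\delta_i(z_i)$ are nonzero, the last term is at least $\sum_i\delta_i(z_i)$. Otherwise, $\sum_i\delta_i(z_i)$ lies in $[6]$, and the first sum is a nonnegative integer congruent to it modulo 6.

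A *positive rectangle* is a product $\mathcal A\times\mathcal B$ of a set of colorings and a set of configurations on which $S$ is everywhere positive.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that at least $c_0D^4N^2$ positive rectangles are needed to cover the positive entries of $S$.*

We will plant $D^4N^2$ configurations at random. Each contains six special edges that, with constant probability, run through all six colors and make $S$ positive. We then show that a rectangle covers only $O(1)$ of these entries in expectation.

The difficulty is that $\mathcal B$ may depend on the whole matching. We therefore hide the special edges among many spare ones. Except with probability $O(N^{-6})$, if $\mathcal B$ contains a planted configuration, it also contains variants in which a special edge is rerouted through the terminals. These variants produce zeros of $S$.

### 3.2. Two consequences of the sunflower lemma

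A *sunflower* is a family of sets whose pairwise intersections all coincide. Erdős and Rado [16] proved that every family of more than $f!\,j^f$ sets of size $f$ contains a sunflower with $j+1$ members.

**Lemma 1.** *Let $\xi$ be a vector of independent variables, each uniform on $r\ge2$ values, and let $\mathcal F$ be a family of $f$-element sets of coordinates. For $F\in\mathcal F$, let $H_F$ be the event that $\xi$ takes one prescribed value on $F$, and let $E_F$ be an event determined by the coordinates in $F$. Suppose that $H_F\cap E_{F'}\ne\emptyset$ whenever $F\ne F'$. Then*
$$\sum_{F\in\mathcal F}\Pr\Big[H_F\setminus\bigcup_{F'\in\mathcal F}E_{F'}\Big]\le\Gamma(f,r):=\sum_{j\ge1}f!\,j^f(1-r^{-f})^{j-1}<\infty .$$

*Proof.* Let $j(F)$ be the largest number of members of a sunflower in $\mathcal F$ that contains $F$. For the other members $F'$ of such a sunflower, the sets $F'\setminus F$ are disjoint. Given $H_F$, the events $E_{F'}$ are therefore independent, and each has probability at least $r^{-f}$. So the term of $F$ is at most $(1-r^{-f})^{j(F)-1}$.

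The sets with $j(F)=j$ contain no sunflower with $j+1$ members, so there are at most $f!\,j^f$ of them. Summing over $j$ gives the bound. □

The next lemma is related to the bound on isolated points in [14]. Split $6r$ binary coordinates into six groups of size $r$. A *transversal* $J$ consists of one coordinate from each group. For $Z\subseteq\{0,1\}^{6r}$, call a pair $(\omega,J)$ *isolated* if $\omega\in Z$ and no element of $Z$ differs from $\omega$ in exactly one coordinate of $J$. Coordinates outside $J$ are ignored in this comparison.

**Lemma 2.** *For every $Z$, the fraction of the $2^{6r}r^6$ pairs $(\omega,J)$ that are isolated is at most $64\,\Gamma(6,2)/r^6$.*

*Proof.* Fix $\pi\in\{0,1\}^6$ and let $\omega$ be uniform. Let $H_J$ be the event $\omega|_J=\pi$. Let $E_J$ be the event that $\omega|_J$ is at Hamming distance one from $\pi$. Let $\mathcal F$ consist of the transversals with $E_J\cap Z=\emptyset$.

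For $J\ne J'$ we have $H_J\cap E_{J'}\ne\emptyset$: give each coordinate the value that $\pi$ prescribes for its group, and then change one coordinate of $J'\setminus J$.

If $(\omega,J)$ is isolated and $\omega|_J=\pi$, then $J\in\mathcal F$, and $\omega$ avoids every $E_{J'}$ with $J'\in\mathcal F$. By Lemma 1, the expected number of such $J$ is at most $\Gamma(6,2)$. Now sum over the 64 choices of $\pi$. □

### 3.3. Planted configurations

We use $76N$ abstract *slots* of three kinds:

- $36N$ *cycle slots* $(k,u)$, with $k\in[6]$ and $u\in[6N]$;
- $28N$ *chain slots* $(i,h,k)$, with $1\le i\le4$, $h\in[N]$ and $k\in[7]$;
- $12N$ *spare slots*, arranged in six groups of $N$ pairs.

A *labeling* $\lambda$ consists of a bijection from the slots to $U$ and a bijection from the slots to $V$. Each slot thus receives a row and a column. We write $\sigma\to\sigma'$ for the edge between the row of $\sigma$ and the column of $\sigma'$.

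For $t=(z,a,b)\in[D]^4\times[N]^2$, let $\sigma_k=(k,a+kb)$ for $k\in[6]$, and put $\sigma_6=\sigma_0$. Two different pairs $(a,b)$ have at most one of these slots in common. The matching $x_t$ consists of

- the edges $e_k=(\sigma_k\to\sigma_{k+1})$ for $k\in[6]$;
- for each $i$, the edges $g_{i,k}=\big((i,z_i,k)\to(i,z_i,k+1)\big)$ for $k\in[6]$, together with $p_{i,z_i}\to(i,z_i,0)$ and $(i,z_i,6)\to p'_{i,z_i}$;
- the edge $\sigma\to\sigma$ for every other slot $\sigma$.

Then $(z,x_t)$ is a configuration.

A *switch* is a pair of edges of $x_t$, and *flipping* it exchanges their columns. Given $t$ and $i$, we define six groups of $N+1$ switches, indexed by $k\in[6]$. Switch $(k,0)$ is $\{e_k,g_{i,k}\}$. For $1\le w\le N$, switch $(k,w)$ consists of the two edges on the $w$-th spare pair of group $k$. These switches are vertex-disjoint and contain no terminal. For $\omega\in\{0,1\}^{6(N+1)}$, let $x^\omega_{t,i}$ be obtained by flipping the switches indicated by $\omega$.

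Fix a set $\mathcal B$ of configurations. An *$i$-witness* for $t$ is a configuration $(z,x^\omega_{t,i})\in\mathcal B$ in which exactly one of the six switches $(k,0)$ is flipped. If $(z,x_t)\in\mathcal B$, we call $t$ *good* when it has an $i$-witness for every $i$, and *bad* otherwise. These notions depend only on $\mathcal B$ and $\lambda$.

**Lemma 3.** *For a uniformly random labeling, each $t$ is bad with probability at most $256\,\Gamma(6,2)/N^6$.*

*Proof.* Fix $t$ and $i$, and let $Z_\lambda=\{\omega:(z,x^\omega_{t,i})\in\mathcal B\}$. Let $J_0$ be the transversal of the switches $(k,0)$. The pair $(0,J_0)$ is isolated for $Z_\lambda$ exactly when $(z,x_t)\in\mathcal B$ and $t$ has no $i$-witness.

Consider two operations on $\lambda$. The first exchanges the two columns assigned to one switch. It transforms $Z_\lambda$ by complementing that coordinate. The second exchanges the four vertices assigned to switch $(k,0)$ with those assigned to switch $(k,w)$, edge for edge. It transforms $Z_\lambda$ by transposing these two coordinates.

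Both operations are bijections on the set of labelings. The distribution of $Z_\lambda$ is therefore invariant under these transformations, which generate a group acting transitively on the pairs $(\omega,J)$. Hence all pairs are isolated with the same probability. By Lemma 2, this probability is at most $64\,\Gamma(6,2)/(N+1)^6$. A union bound over $i$ completes the proof. □

### 3.4. Proof of Theorem 2

Choose $\lambda$ uniformly. Independently, let $\xi$ give an independent uniform color in $\mathbb Z_6$ to every terminal, cycle slot and chain slot. Spare slots have color 0. Give the row and the column of each slot the color of that slot. The color sums on $U$ and $V$ then agree, so we obtain a coloring $\chi$.

Let $F_t$ consist of the six slots $\sigma_k$, the 28 chain slots $(i,z_i,k)$ and the eight terminals used by $x_t$. Different $t$ give different sets of size 42. Let $H_t$ be the event that each $\sigma_k$ has color $k$ and the rest of $F_t$ has color 0. Then $\Pr[H_t]=6^{-42}$, and $S_\chi(z,x_t)=6$ on $H_t$.

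Fix a positive rectangle $\mathcal A\times\mathcal B$ and condition on $\lambda$. For each good $t$, choose one $i$-witness for each $i$. Let $E_t$ be the event that the colors on $F_t$ have one of the following forms.

*Form 0.* The six slots $\sigma_k$ have a common color, and the rest of $F_t$ has color 0.

In this case every edge of $x_t$ has $d=0$ and every $\delta_i(z_i)$ is zero, so $S_\chi(z,x_t)=0$.

*Form $i$, for $1\le i\le4$.* Let $(k,0)$ be the switch of $J_0$ flipped in the chosen $i$-witness. The colors are as in $H_t$, with two exceptions. The terminal $p_{i,z_i}$ and the slots $(i,z_i,0),\dots,(i,z_i,k)$ have color $k+1$. The slots $(i,z_i,k+1),\dots,(i,z_i,6)$ and the terminal $p'_{i,z_i}$ have color $k$.

In the witness, $e_k$ and $g_{i,k}$ are replaced by
$$\sigma_k\to(i,z_i,k+1)\quad\text{and}\quad(i,z_i,k)\to\sigma_{k+1},$$
and both new edges have $d=0$. The five remaining edges $e_{k'}$ have $d=1$. All other edges have $d=0$, including those of flipped spare switches. Moreover, $\delta_i(z_i)=5$ and $\delta_j(z_j)=0$ for $j\ne i$. So $S_\chi$ vanishes at the witness.

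In every form, $S_\chi$ vanishes at a member of $\mathcal B$. Thus $E_t$ implies $\chi\notin\mathcal A$.

Next, let $t=(z,a,b)$ and $t'=(z',a',b')$ be distinct and good. We check that $H_t\cap E_{t'}\ne\emptyset$.

- If $z_i\ne z'_i$ for some $i$, then form $i$ for $t'$ agrees with $H_t$ on $F_t\cap F_{t'}$. Indeed, a shared cycle slot $(k,u)$ has color $k$ in both. A shared chain slot or terminal belongs to an index $j\ne i$ and has color 0 in both.
- If $z=z'$, at most one cycle slot is shared. Form 0 for $t'$ agrees with $H_t$ on $F_t\cap F_{t'}$ when its common color is chosen to match that slot, if there is one.

Lemma 1 now gives
$$\sum_{t\text{ good}}\Pr[H_t,\ \chi\in\mathcal A\mid\lambda]\le\Gamma(42,6).$$
There are $D^4N^2\le N^6$ values of $t$. Averaging over $\lambda$ and applying Lemma 3 to the bad ones, we obtain
$$\sum_t\Pr[H_t,\ \chi\in\mathcal A,\ (z,x_t)\in\mathcal B]\le\Gamma(42,6)+256\,\Gamma(6,2). \tag{4}$$

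Whenever $H_t$ occurs, some rectangle of the cover contains $(\chi,(z,x_t))$. The left-hand sides of (4), summed over the cover, therefore total at least $6^{-42}D^4N^2$. The theorem follows. □

## 4. Determining the size of exact formulations for BOAP

### 4.1. General idea of the construction

The largest cost of an assignment will encode $(z_1,z_2)$, and its smallest cost will encode $(z_3,z_4)$. Let $n\ge116$, $N=\lfloor n/116\rfloor$ and $1\le D\le N$.

A *row selector* has rows $o_h$ and $r_g$, columns $v_h$, and $D-1$ dummy columns, where $g,h\in[D]$. It has *idle* edges $o_hv_h$, *dummy* edges from every $r_g$ to every dummy column, and *marked* edges $r_gv_h$ for all $g,h$. Only the *outlets* $o_h$ will have further neighbors.

In a perfect matching, the dummy columns take all but one of the rows $r_g$. So exactly one marked edge $r_gv_h$ is used, and $o_h$ is the only outlet matched outside the selector. Every choice of $(g,h)$ is possible within the selector. A *column selector* is the transpose of a row selector.

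We build a bipartite graph $G$ with 20 selectors, each attached to an index in $\{1,2,3,4\}$.

- The *core* is the complete bipartite graph on all the rows and columns of Section 3.1. For each $i$, the rows $p_{i,h}$ are the outlets of a row selector of index $i$. The columns $p'_{i,h}$ are the outlets of a column selector of index $i$.
- For each of the six pairs $i<j$, take a new row selector of index $i$ and a new column selector of index $j$. Join their outlets completely by *link* edges.
- So far there are $76N+40D-10<n$ rows and equally many columns. Add isolated *padding* edges to reach $n$.

The ten selectors of index 1 or 2 are *high*, and the other ten are *low*. The *level* of a marked edge $(g,h)$ is $Dh+g$ for indices 1 and 3, and $Dg+h$ for indices 2 and 4.

An assignment is *regular* if it uses only edges of $G$. For such an assignment, let $\ell_1$ and $\bar\ell_1$ be the maximum and the mean of the levels of its ten high marked edges. Define $\ell_2$ and $\bar\ell_2$ likewise for the low ones. The assignment is *synchronized* if $\ell_1=\bar\ell_1$ and $\ell_2=\bar\ell_2$. Otherwise, one of the two differences is at least $1/10$.

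For a synchronized assignment, write $\ell_1=Dz_1+z_2$ and $\ell_2=Dz_3+z_4$ with $z\in[D]^4$. In every selector of index $i$, the outlet matched outside is number $z_i$. The core edges therefore form a configuration, and every configuration arises in this way.

Given a coloring $\chi$, define a matrix $W_\chi$ as follows. A core edge $(u,v)$ has entry $d(u,v)$, reduced by $\delta_i(h)$ if $u=p_{i,h}$. The link edge of the pair $i<j$ between outlets $h$ and $h'$ has entry $2\delta_i(h)\delta_j(h')$. All other entries are zero. For a synchronized assignment $x$, the number $\langle W_\chi,x\rangle$ is the value of $S_\chi$ at its configuration.

### 4.2. Proofs of the lower bounds

We first transfer Theorem 2 to formulations, by the argument of [10].

**Lemma 4.** *Suppose that the synchronized assignments are exactly the minimizers of $\langle C_0,x\rangle+Q_M(x)$. Let a formulation for $M$ have size $s$ and $q$ binary variables. If it is exact for $C_0+\varepsilon W_\chi$ for all $\chi$ and all small $\varepsilon>0$, then $2^q(s+1)\ge c_0D^4N^2$.*

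*Proof.* Let $\beta$ be the minimum value, and consider the affine function
$$\Phi_\chi=\langle C_0+\varepsilon W_\chi,x\rangle+Q-\beta .$$
On synchronized assignments it equals $\varepsilon S_\chi\ge0$. There are finitely many colorings and assignments, so for small $\varepsilon$ every $\Phi_\chi$ is positive on all other assignments. By exactness, $\Phi_\chi\ge0$ at every feasible point.

Fixing the binary variables splits the feasible set into at most $2^q$ nonempty polyhedra. On each of them, Farkas' lemma writes $\Phi_\chi$ as a nonnegative combination of $s+1$ nonnegative functions: the slacks of the inequalities and the constant 1.

For each configuration, fix a feasible point extending a corresponding synchronized assignment. Each polyhedron and each of its $s+1$ functions define a rectangle. Its colorings are those with a positive multiplier on that function. Its configurations are those whose point lies in that polyhedron and makes that function positive. These rectangles are positive and cover all positive entries of $S$, so Theorem 2 applies. □

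For $\gamma$-exact formulations, the same matrix must define both objectives. Let $D=N$ and $\gamma>0$. The *weight* of a marked edge is $N^2$ times its level if it is high, and its level if it is low. Within each selector, the weight of $(g,h)$ has the form $Ag+Bh$. Put $\theta=\gamma/10+1$ in high selectors and $\theta=\gamma/10-1$ in low selectors.

For $\Delta>(1+\gamma)N^4$, $\mu>\Delta+N^2$ and $\Lambda>\mu+\Delta$, define a positive matrix $M^*$ by the following table.

| Entry | Cost |
|---|---|
| high marked edge | $\mu+\Delta+\text{weight}$ |
| low marked edge | $\mu-\Delta-\text{weight}$ |
| dummy edge at $r_g$ | $\mu+\theta Ag$ |
| idle edge at $o_h$ | $\mu+\theta Bh$ |
| every entry in the row of one fixed padding edge | $\mu-\Delta$ |
| any other edge of $G$ | $\mu$ |
| any remaining entry | $\Lambda$ |

**Lemma 5.** *There is a number $\kappa$, depending only on $N$ and $\gamma$, such that every regular assignment satisfies*
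$$P_{M^*}=n\mu-\Delta+\kappa-\gamma(N^2\bar\ell_1+\bar\ell_2),\qquad Q_{M^*}=2\Delta+N^2\ell_1+\ell_2 . \tag{5}$$
*Every other assignment uses an entry $\Lambda$. The function $Q_{M^*}$ is positive, and it does not change if the core and link entries are changed by less than $\Delta$.*

*Proof.* A selector that uses the marked edge $(g,h)$ also uses one dummy edge at each $r_{g'}$ with $g'\ne g$, and each idle edge with $h'\ne h$. These edges cost a constant minus $\theta(Ag+Bh)$. By the choice of $\theta$, the whole selector costs a constant minus $\gamma/10$ times the weight of $(g,h)$. The multiples of $\Delta$ add up to $10\Delta-10\Delta-\Delta$. This gives the formula for $P_{M^*}$. All unmarked edges of $G$ have costs in $[\mu-\Delta,\mu+\Delta]$, which gives the formula for $Q_{M^*}$.

If an assignment avoids the fixed padding edge, the column of that edge is matched at cost $\Lambda$. If it uses that edge, any entry it uses outside $G$ costs $\Lambda$. This proves the second claim.

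Consequently, every assignment uses an entry $\mu-\Delta$ and an entry of at least $\mu+\Delta$. Core and link entries stay strictly between these two values, which proves the last claim. □

We can now state the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge116$. Here $s$ is the size of a formulation and $q$ is its number of binary variables.*

1. *For every integer $1\le K\le n^2$, there is a cost matrix with entries in $\{1,\dots,K\}$ for which every exact formulation satisfies $2^q(s+1)\ge cK^2n^2$.*
2. *For every $\gamma>0$, there is a cost matrix with $Q>0$ on all assignments for which every $\gamma$-exact formulation satisfies $2^q(s+1)\ge cn^6$.*

*Proof.* For the first part, take $D=\min\{N,\lfloor\sqrt{(K+1)/2}\rfloor\}$, so that $D=\Omega(\sqrt K)$. Give each high marked edge the cost $D^2+\text{level}$ and each low marked edge the cost $D^2-\text{level}$. Give all other entries the cost $D^2$. These costs lie between 1 and $2D^2-1\le K$.

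Let $C_0$ be $-\text{level}/10$ on marked edges, zero on the other edges of $G$, and sufficiently large outside $G$. On regular assignments,
$$\langle C_0,x\rangle+Q_M(x)=(\ell_1-\bar\ell_1)+(\ell_2-\bar\ell_2).$$
The minimizers are thus the synchronized assignments, and Lemma 4 gives the bound.

For the second part, take $D=N$, $M=M^*$ with $\Lambda$ sufficiently large, and $C_0=M^*/\gamma$. By (5), the objective on regular assignments is a constant plus $N^2(\ell_1-\bar\ell_1)+(\ell_2-\bar\ell_2)$. Again, the minimizers are the synchronized assignments.

For small $\varepsilon$, Lemma 5 shows that $M^*+\gamma\varepsilon W_\chi$ is a cost matrix with the same function $Q$ as $M^*$. A $\gamma$-exact formulation is therefore exact for $C_0+\varepsilon W_\chi$, and Lemma 4 gives $2^q(s+1)\ge c_0N^6$. □

By Theorems 1 and 3, the worst-case size of an exact formulation is $\Theta(K^2n^2/2^q)$ throughout the range $K\le n^2$ and $2^q\le K^2$. Without binary variables or a restriction on the costs, it is $\Theta(n^6)$, both for exact and for $\gamma$-exact formulations.

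## 5. An example with many $\rho$-$NF$ solutions

A small perturbation of $M^*$ shows that the bound $\binom{n^2}{2}$ of [1] has the right order, even for the $\rho$-$NF$ solution set.

**Theorem 4.** *For every $\rho>0$ and $n\ge116$, there is an instance of BOAP with positive objectives and at least $\lfloor n/116\rfloor^4$ $\rho$-$NF$ solutions.*

*Proof.* Let $D=N$ and $\gamma=n/\rho$, and let $\Delta$ be large. Choose $\mu$ so that $n\mu-\Delta+\kappa=2n\Delta$. Then $\mu>\Delta+N^2$ for large $\Delta$. Put $\varepsilon=\gamma(1+\rho)/(4\rho\Delta)$ and $w_i=N^{4-i}$.

Let $W$ be zero except on link edges. On the link edge of the pair $i<i'$ between outlets $h$ and $h'$, let its entry be
$$2w_iw_{i'}hh'+\tfrac13\big(w_i^2h^2+w_{i'}^2h'^2\big).$$
Each index belongs to three pairs. A synchronized assignment therefore has $\langle W,x\rangle=j^2$, where $j=\sum_iw_iz_i=N^2\ell_1+\ell_2$ ranges over $[N^4]$. For the matrix $M^*+\varepsilon W$, Lemma 5 gives the $N^4$ distinct feasible pairs
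$$P_j=2n\Delta-\gamma j+\varepsilon j^2,\qquad Q_j=2\Delta+j .$$

Let $\gamma_j=P_j/(\rho Q_j)$. Multiplying (1) by $P_j/\rho$ shows that $(P_j,Q_j)$ is a $\rho$-$NF$ solution if and only if it minimizes $P+\gamma_jQ$. Direct substitution gives
$$\nu_j:=\gamma_j-\gamma+2\varepsilon j=\frac{(1+2\rho)\,\varepsilon j^2}{\rho\,(2\Delta+j)} .$$
As $\Delta\to\infty$, we have $\varepsilon\to0$ and $\gamma_j\to\gamma$, and eventually $0\le\nu_j\le\varepsilon$ for all $j$. For any $j'\in[N^4]$, it follows that
$$(P_{j'}+\gamma_jQ_{j'})-(P_j+\gamma_jQ_j)=\nu_j(j'-j)+\varepsilon(j'-j)^2\ge0 .$$

For a regular assignment that is not synchronized, (5) and $W\ge0$ show that the corresponding difference is at least
$$\gamma/10-\varepsilon N^8-|\gamma_j-\gamma|N^4 ,$$
which is positive for large $\Delta$. Finally, choose $\Lambda$ larger than every $P_j+\gamma_jQ_j$. This excludes the non-regular assignments, so every $(P_j,Q_j)$ is a $\rho$-$NF$ solution. □

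## 6. Conclusion

We have determined the worst-case order of both quantities in the analysis of BOAP in [1]. The $\rho$-$NF$ solution set can have $\Theta(n^4)$ elements, and an exact LP for the weighted sums can require $\Theta(n^6)$ inequalities. On worst-case instances, enumerating all pairs of thresholds is therefore an optimal exact formulation up to a constant factor. Allowing $q\le4\log_2n$ binary variables saves a factor of order $2^q$ and no more.

Two questions remain open. The first is the size of exact formulations for random cost matrices, such as the one used in [1]. The second is the best running time for the $\rho$-$NF$ solution set by arbitrary algorithms.

## Appendix A. Paths in acyclic digraphs

Definitions 1 and 2 also apply with source-to-sink paths in place of assignments. Enumerating the thresholds again gives $O(n^6)$ inequalities, but here one can do better. We use offline contraction in the style of [17] and the passage from dynamic programs to LPs in [18].

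**Proposition 1.** *In an acyclic digraph with $n$ vertices, no parallel arcs and any arc costs, the source-to-sink paths have an exact formulation of size $O(n^5)$ without binary variables.*

*Proof.* We may assume that such a path exists. Number the arcs by nondecreasing cost, and pad the list with absent arcs to a length $L=O(n^2)$ that is a power of two, with $L\ge2$.

For dyadic intervals $I,J$ of the same length $h$, let $E(I,J)$ be the set of arcs numbered in $[\max I,\min J]$. Let $T(I,J)$ consist of the source, the sink and the ends of the arcs in $I\cup J$. Thus $|T(I,J)|\le\min\{n,4h+2\}$. For arc lengths $C$, we compute all distances within $E(I,J)$ between vertices of $T(I,J)$. For $h=L$, the set $E(I,J)$ is empty.

If $I'$ and $J'$ are halves of $I$ and $J$, then $T(I',J')\subseteq T(I,J)$ and
$$E(I,J)\subseteq E(I',J')\subseteq E(I,J)\cup I\cup J .$$
A path in $E(I',J')$ between vertices of $T(I,J)$ therefore splits, at vertices of $T(I,J)$, into new arcs and paths in $E(I,J)$. Bellman's recursion in topological order yields the new distances with $O(\min\{n,h\}^3)$ sums and minima. The total over all powers of two $h$ is
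$$\sum_hO\big((L/h)^2\min\{n,h\}^3\big)=O(L^2n)=O(n^5).$$

For $\alpha\ge0$, the minimum of $\langle C,x\rangle+\alpha Q_M(x)$ is the minimum, over arcs $i\le j$, of the source-to-sink distance in $E(\{i\},\{j\})$ plus $\alpha(m_j-m_i)$. Which distances are infinite does not depend on $C$, so these can be deleted. We obtain a fixed circuit of $O(n^5)$ sum and minimum gates whose inputs are linear in $(C,\alpha)$.

Impose $g\le g'+g''$ at each sum gate, and $g\le g'$, $g\le g''$ at each minimum gate. The value of the circuit is the maximum of its output variable under these constraints. The dual LP has $O(n^5)$ nonnegative variables $y$ and equations independent of $(C,\alpha)$. Its objective is $\langle C,x(y)\rangle+\alpha Q(y)$ for fixed linear maps $x(\cdot)$ and $Q(\cdot)$.

Hence the polyhedron $\{(x(y),Q):y\text{ feasible},\ Q\ge Q(y)\}$ and the convex hull of $\{(x,Q):x\text{ a path},\ Q\ge Q_M(x)\}$ have the same infimum for every linear objective. They are therefore equal, which gives the required formulation. □
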